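# The Memory Cost of Minimax Excess Risk Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax excess risk optimization (MERO) seeks a model whose largest excess risk over $m$ distributions is small. Given one sample from each distribution per round, the algorithms of Zhang et al. (2024) reach error $\epsilon$ in $\widetilde O(1/\epsilon^2)$ rounds, but they train $m$ auxiliary models. We prove that this overhead is unavoidable. For bounded, convex, Lipschitz problems inside the Euclidean unit ball of $\mathbb R^d$, an algorithm with $S\ge C(d+m)\log(md/\epsilon)$ bits of memory needs $\widetilde\Theta\big((1+md/S)/\epsilon^2\big)$ rounds in the worst case. For least absolute deviation regression on the unit ball, the answer is the same with $\min\{d,1/\epsilon^2\}$ in place of $d$, where the upper bound uses a free read-only random seed. In contrast, group distributionally robust optimization attains $\widetilde O(1/\epsilon^2)$ rounds with $\widetilde O(d+m)$ bits. Our lower bounds allow unlimited computation and extend to multiple passes. The worst-case lower bound persists when any constant approximation factor is allowed.

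## 1 Introduction

Let $\mathcal P_1,\dots,\mathcal P_m$ be distributions with risks $R_i(\mathbf w)=\mathrm E_{\mathbf z\sim\mathcal P_i}[\ell(\mathbf w;\mathbf z)]$ on a domain $\mathcal W\subseteq\mathbb R^d$. Group distributionally robust optimization (GDRO) minimizes $\max_iR_i(\mathbf w)$ (Sagawa et al., 2020). One noisy distribution can determine this maximum. Agarwal and Zhang (2022) therefore subtract the minimal risks $R_i^*=\min_{\mathcal W}R_i$, which gives the MERO problem

$$
\mathrm{OPT}=\min_{\mathbf w\in\mathcal W}\Big\{\mathrm{MER}(\mathbf w):=\max_{i\in[m]}\big[R_i(\mathbf w)-R_i^*\big]\Big\}. \tag{1}
$$

Zhang et al. (2024) show that MERO admits essentially the same $O(\sqrt{(\log m)/T})$ rate as GDRO after $T$ rounds. To estimate the numbers $R_i^*$, they maintain one reference model per distribution. Their Remark 5 points out the cost of these models, and suggests changing the objective so that a single reference model suffices.

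There is reason to hope that the cost can be avoided without changing the objective. Each reference model has $d$ parameters but is used only to estimate one number. Moreover, for a linear loss on a ball, that number is determined by the norm of a mean vector, which a sketch of dimension-free size can estimate (Alon et al., 1999).

We show that no such saving is possible in general. Consider bounded, convex, Lipschitz problems inside the Euclidean unit ball, and algorithms that keep $S\ge C(d+m)\log(md/\epsilon)$ bits between rounds. The optimal worst-case numbers of rounds are as follows, where $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $m$, $d$ and $1/\epsilon$.

| Problem | Rounds for error $\epsilon$ |
|---|---|
| GDRO, or MERO with known $R_i^*$ | $\widetilde\Theta(\epsilon^{-2})$ |
| MERO (Corollary 3) | $\widetilde\Theta\big(\epsilon^{-2}(1+md/S)\big)$ |
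| MERO for absolute deviation regression (Corollary 6) | $\widetilde\Theta\big(\epsilon^{-2}(1+m\min\{d,\epsilon^{-2}\}/S)\big)$ |

Thus, in the worst case, keeping the rate of Zhang et al. (2024) requires the memory of $m$ models, up to logarithmic factors. The upper bounds are simple modifications of their multi-stage approach. Our main contribution is the two lower bounds.

## 2 Related Work

Stochastic approximation for GDRO builds on Nemirovski et al. (2009); see Haghtalab et al. (2022) and Zhang et al. (2023). Hanashiro et al. (2026) show that competing with each distribution's optimal error raises the sample complexity of classification under bounded noise. Our bounds concern memory, and hold on problems where $\widetilde O(1/\epsilon^2)$ samples per distribution suffice statistically.

The closest lower bound is the hide-and-seek bound of Shamir (2014) for locating one biased coordinate. It belongs to a line of work that includes Braverman et al. (2016), Dagan and Shamir (2018) and Garg et al. (2026). Hiding one coordinate among $md$ yields a tradeoff of the form $ST\gtrsim md/\epsilon^2$ for MERO on the simplex. However, the gradients then have Euclidean norm of order $\sqrt d$. After normalization only $ST\gtrsim m/\epsilon^2$ remains, which is vacuous for $S\ge m$. We instead hide a dense signal among decoys of the same magnitude.

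Other memory lower bounds address a single convex problem, through first-order queries (Marsden et al., 2022), worst-case streams (Dagan et al., 2019; Andoni et al., 2020) or very small error (Sharan et al., 2019). Chen et al. (2022) obtain memory linear in the number of tasks when the tasks arrive one after another. In our setting the stream is i.i.d., and each single problem is solvable with $\widetilde O(d)$ bits.

Our proofs use several existing ideas:

- bounding the Fisher information of a transcript (Barnes et al., 2020; Barnes and Özgür, 2021);
- converting it to mutual information by a log-Sobolev inequality (Aras et al., 2019);
- the direct-sum argument of Bar-Yossef et al. (2004).

The regression instance also relies on inner products being anti-concentrated on large rectangles, as in the Gap-Hamming problem (Chakrabarti and Regev, 2012; Rao and Yehudayoff, 2022). We derive the joint version that we need from an inequality of Beckner (1975).

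## 3 MERO with Limited Memory

### 3.1 Preliminaries

Throughout, $m\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B^d$ is its unit ball. We use the Euclidean case of the assumptions of Zhang et al. (2024).

**Assumption 1.** The domain $\mathcal W\subseteq\mathbb B^d$ is closed and convex, and every $R_i$ is convex.

**Assumption 2.** We have $0\le\ell\le1$ and $\|\nabla\ell\|\le1$, and $\mathrm E_{\mathcal P_i}[\nabla\ell(\mathbf w;\mathbf z)]$ is a subgradient of $R_i$ at $\mathbf w$.

Round $t\in[T]$ reveals $Z_t=(\mathbf z_t^{(1)},\dots,\mathbf z_t^{(m)})$, where the samples $\mathbf z_t^{(i)}\sim\mathcal P_i$ are all independent. An *$S$-bit algorithm* computes a new $S$-bit state from its old state and $Z_t$. It returns $\hat{\mathbf w}\in\mathcal W$ from its final state. It has free access to $\mathcal W$, $\ell$, $t$ and a random seed, and its computation within a round is unrestricted. Its *error* is $\mathrm{MER}(\hat{\mathbf w})-\mathrm{OPT}$.

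Our lower bounds hold in a more general model. A *protocol* takes a bounded number of steps. In each step, it selects a round $t$ using the seed and the earlier messages. It then writes a message from a finite set, whose law depends on the seed, the earlier messages and $Z_t$. The output is a function of the seed and the transcript $\Pi$ of all messages. The *information cost* is

$$
\mathrm{IC}=\sup_{\mathcal P_1,\dots,\mathcal P_m} I(Z_1,\dots,Z_T;\Pi\mid\text{seed}),
$$

measured in nats. By writing down its states, an $S$-bit algorithm becomes a protocol with $\mathrm{IC}\le ST$. If it makes $P$ passes over the rounds, then $\mathrm{IC}\le PST$.

### 3.2 A Lower Bound for Linear Losses

**Theorem 1.** *For every $\alpha\ge1$ there are $c,C>0$, depending only on $\alpha$, such that the following holds for $d\ge C\ln m$ and $0<\epsilon\le c$. There is a polytope $\mathcal W\subseteq\mathbb B^d$ such that, for the loss $\ell(\mathbf w;\mathbf z)=(1-\langle\mathbf w,\mathbf z\rangle)/2$, every protocol that achieves*

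$$
\mathrm{MER}(\hat{\mathbf w})\le\alpha\cdot\mathrm{OPT}+\epsilon
$$

*with probability at least $2/3$, for all distributions on $\mathbb B^d$, has $\mathrm{IC}\ge c\,md/\epsilon^2$.*

**Remark 1.** The loss is linear, so smoothness does not help. Since $\alpha$ is arbitrary, surrogate objectives with shared reference models cannot avoid the bound even for a constant-factor approximation of (1).

**Remark 2.** The theorem also bounds the work spent on updates, whatever the memory. Suppose an algorithm sees the samples only through $N_g$ gradients and $N_f$ loss values, at $B$ bits per number. Then $(dN_g+N_f)B\ge c\,md/\epsilon^2$. This holds even if the algorithm chooses which distribution to sample.

### 3.3 A Matching Stochastic Approximation Approach

We schedule the multi-stage approach of Zhang et al. (2024) so that only $k$ reference models are stored at a time.

To count bits, we use *rounded SGD* with horizon $\tau$. It stores a vector $\tilde{\mathbf w}_t$, initially zero, and uses the projection $\mathbf w_t$ of this vector onto $\mathcal W$. Given a gradient $\mathbf g_t$, it obtains $\tilde{\mathbf w}_{t+1}$ by rounding $\mathbf w_t-\mathbf g_t/\sqrt\tau$ to a grid point within distance $1/\tau$. Observed losses are rounded to multiples of $1/T$.

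**Algorithm 1: MERO with $k$ reference models**

- **Stage 1: Estimating the minimal risks.** Split $[m]$ into $\lceil m/k\rceil$ sets of size at most $k$. Give each set in turn $\tau=\lfloor T/(2\lceil m/k\rceil)\rfloor$ rounds. During these rounds, run rounded SGD on each $R_i$ in the set. Keep the average observed loss $\widehat R_i$ and discard the model.
- **Stage 2: Solving the shifted problem.** For $\tau'=\lfloor T/2\rfloor$ rounds, run rounded SGD with $\mathbf g_t=\sum_iq_{t,i}\nabla\ell(\mathbf w_t;\mathbf z_t^{(i)})$, where
$$q_{t,i}\propto\exp\Big(\sqrt{(\ln m)/\tau'}\,\textstyle\sum_{s<t}\big[\ell(\mathbf w_s;\mathbf z_s^{(i)})-\widehat R_i\big]\Big).$$
Accumulate the iterates $\mathbf w_t$ on the same grid, and return the projection of their average onto $\mathcal W$.

**Theorem 2.** *Under Assumptions 1 and 2, for $k\in[m]$ and $T\ge2\lceil m/k\rceil$, Algorithm 1 uses $O((kd+m)\log(dT))$ bits. With probability at least $1-\delta$, its error is $O\big(\sqrt{m\log(m/\delta)/(kT)}\big)$.*

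**Corollary 3.** *There are absolute constants $c,C>0$ such that the following holds for $0<\epsilon\le c$ and $S\ge C(d+m)\log(md/\epsilon)$. In the worst case under Assumptions 1 and 2, the optimal number of rounds for an $S$-bit algorithm to reach error $\epsilon$ with probability $2/3$ is*

$$
\widetilde\Theta\Big(\frac1{\epsilon^2}\Big(1+\frac{md}S\Big)\Big).
$$

**Remark 3.** Stage 2 alone solves GDRO, or MERO with known minimal risks, in $\widetilde O(1/\epsilon^2)$ rounds with $\widetilde O(d+m)$ bits. So the term $md/S$ is caused entirely by the $m$ unknown numbers.

**Remark 4.** The tradeoff counts rounds of a stream, including the samples that the algorithm ignores. If ignored samples were free, Algorithm 1 with $k=1$ would pay for only $\widetilde O(m/\epsilon^2)$ samples.

## 4 MERO for Absolute Deviation Regression

### 4.1 Preliminaries

The polytope in Theorem 1 has exponentially many vertices, so it is natural to ask whether a standard learning problem behaves in the same way. We consider least absolute deviation (LAD) regression:

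$$
\mathcal W=\mathbb B^d,\qquad \ell(\mathbf w;\mathbf x,y)=\tfrac12|\langle\mathbf x,\mathbf w\rangle-y|,\qquad(\mathbf x,y)\in\mathbb B^d\times[-1,1]. \tag{2}
$$

Assumptions 1 and 2 hold for all distributions of $(\mathbf x,y)$.

### 4.2 Lower and Upper Bounds

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\epsilon\le1/2$, $\Lambda=\ln(m/\epsilon^2)$ and $\tilde\epsilon=\epsilon\Lambda^5$, and suppose that $\min\{d,\tilde\epsilon^{-2}\}\ge C\Lambda^{11}$. Every protocol for (2) that reaches error $\epsilon$ with probability at least $2/3$, for all distributions, has*

$$
\mathrm{IC}\ge c\,\frac{m\min\{d,\tilde\epsilon^{-2}\}}{\tilde\epsilon^2}.
$$

The minimum is necessary, because the reference models can be trained on sketches. Read from the seed an $s\times d$ matrix $A$ with independent $\mathcal N(0,1/s)$ entries. Run Stage 1 over $\mathbb B^s$, replacing each $\mathbf x$ by the projection of $A\mathbf x$ onto $\mathbb B^s$. Leave Stage 2 unchanged.

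**Theorem 5.** *For (2), $k\in[m]$ and $T\ge2\lceil m/k\rceil$, the sketched algorithm uses $O((ks+d+m)\log(dsT))$ bits besides the seed. With probability at least $1-\delta$, its error is*

$$
O\Big(\sqrt{\Big(\frac m{kT}+\frac1s\Big)\log\frac m\delta}\Big).
$$

**Corollary 6.** *For $\epsilon$ and $S$ as in Corollary 3, the optimal worst-case number of rounds for (2) is*

$$
\widetilde\Theta\Big(\frac1{\epsilon^2}\Big(1+\frac{m\min\{d,\epsilon^{-2}\}}S\Big)\Big).
$$

**Remark 5.** When $d\ge\epsilon^{-2}$, the memory-dependent term is $m/(S\epsilon^4)$. Thus limited memory changes the exponent of $\epsilon$ for a problem whose statistical rate is dimension-free.

## 5 Analysis

Both lower bounds plant a special parameter in one distribution, and show that a protocol with small information cost cannot notice it. We begin with this common step.

### 5.1 A Hiding Lemma

Fix integers $b,n\ge1$ and $0<\beta\le1/2$. Split $N=bn$ coordinates into $b$ blocks of size $n$.

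A *block source* is a family $(\mathcal P_\mu)_{\mu\in[-1,1]^N}$ that generates a sample as follows. First draw a selector $J$, whose law does not depend on $\mu$ and which names at most one block. For each coordinate $l$ of the named block, draw an independent sign $\xi_l$ with mean $\beta\mu_l$. The sample is a fixed function of $(J,\xi)$.

Let $\mathcal P_i=\mathcal P_{\mu_i}$ for $i\le m'$, and let the other $m-m'$ distributions be fixed. Write $\mu_i=\theta_i\odot\mathbf u_i$, a coordinatewise product. Under $\mathbb P_0$, the vectors $\theta_i\in\{\pm1\}^N$ and $\mathbf u_i\in[0,1]^N$ are all independent and uniform. The law $\mathbb P_i$ is the same, except that $\theta_i$ is drawn from a distribution $\nu$.

For $K>1$, we call $\nu$ *$(K,\eta)$-hidden* if

$$
\mathrm E_{\theta\sim\nu}\prod_{j=1}^ba_j(\theta^{(j)})\ge\prod_{j=1}^b\mathrm Ea_j-\eta
$$

for all $a_1,\dots,a_b:\{\pm1\}^n\to[0,K]$ with $\mathrm Ea_j\le1$. Here $\theta^{(j)}$ is the $j$-th block of $\theta$, and $\mathrm Ea_j$ is the uniform average.

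**Lemma 1.** *Let $\nu$ be $(K,\eta)$-hidden. For every protocol there is $i\le m'$ with the following property. Let $\mathcal A$ be an event determined by $\hat{\mathbf w}$. Let $\mathcal B$ be an event determined by $(\hat{\mathbf w},\mathbf u_i,\theta_i)$ whose $\nu$-measure is at most $\zeta$ for every fixed $(\hat{\mathbf w},\mathbf u_i)$. Then*

$$
\mathbb P_i(\mathcal A\setminus\mathcal B)\ge\mathbb P_0(\mathcal A)-\frac{2\beta^2\,\mathrm{IC}}{m'\ln K}-\eta-K^b\zeta .
$$

Both instances use the *basic source*. It names a uniformly random block and returns $\mathbf z=n^{-1/2}\sum_l\xi_l\mathbf e_l$, where the sum is over that block. Hence

$$
\|\mathbf z\|=1,\qquad\mathrm E\mathbf z=\frac{\beta\mu}{b\sqrt n}. \tag{3}
$$

### 5.2 Proof of Theorem 1

Set $b=\lceil2^{12}\alpha^2\rceil$, $n=\lfloor d/b\rfloor$, $\beta=20\sqrt b\,\epsilon$ and $m'=m$. We use only the first $N=bn$ coordinates. By the choice of $c$ and $C$, we may assume that $\beta\le1/2$, that $n\ge\ln m$, and that $n$ is large in terms of $b$.

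**The polytope.** Consider two families of subsets of $\{\pm1\}^N$:

- products of $b$ subsets of $\{\pm1\}^n$, of which there are at most $2^{b2^n}$;
- halfspaces, of which there are at most $(2^N+1)^{N+1}$ by Sauer's lemma.

Draw a multiset $E$ of $2^{6n}$ independent uniform sign vectors. By Hoeffding's inequality, the empirical and uniform measures of a fixed set differ by more than $4^{-n}$ with probability at most $2\exp(-2\cdot4^n)$. By the union bound, we can fix $E$ so that they differ by at most $4^{-n}$ on every set in both families.

Let $\nu$ be uniform on $E$, and let $\mathcal W=N^{-1/2}\operatorname{conv}(E)$. Put $K=2^{n/b}$. A product of $b$ block functions with values in $[0,K]$ is $2^n$ times an average of indicators of product sets. Therefore $\nu$ is $(K,2^{-n})$-hidden.

**The protocol misses the planted vector.** Use the basic source, and write $\mathbf v=\sqrt N\mathbf w\in[-1,1]^N$. By (3),

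$$
R_j(\mathbf w)=\frac12-10\epsilon\,\frac{\langle\mathbf v,\mu_j\rangle}N .
$$

Take $i$ from Lemma 1. Let $\mathcal A$ be the sure event, and let $\mathcal B=\{\langle\hat{\mathbf v},\mu_i\rangle>N/8\}$.

For fixed $(\hat{\mathbf w},\mathbf u_i)$, the event $\mathcal B$ is a halfspace of uniform measure at most $e^{-N/128}\le4^{-n}$. So we can take $\zeta=2\cdot4^{-n}$, which gives

$$
\mathbb P_i(\mathcal B^c)\ge1-\frac{2\beta^2\,\mathrm{IC}}{m\ln K}-3\cdot2^{-n}. \tag{4}
$$

**Missing it is a failure.** By Hoeffding's inequality, under $\mathbb P_i$ we have

$$
\|\mathbf u_i\|_1\ge\frac{3N}8,\qquad|\langle\mathbf e,\mu_j\rangle|\le\frac N{16\alpha}\quad\text{for all }\mathbf e\in E,\ j\ne i, \tag{5}
$$

except with probability $e^{-N/32}+2m2^{6n}e^{-N/(512\alpha^2)}\le3e^{-2n}$.

Suppose that (5) holds. Every model has excess risk at most $10\epsilon/(8\alpha)$ on each $j\neq i$. Also, $\theta_i/\sqrt N\in\mathcal W$ minimizes $R_i$. Hence $\alpha\,\mathrm{OPT}+\epsilon\le2.25\epsilon$. On $\mathcal B^c$, however,

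$$
R_i(\hat{\mathbf w})-R_i^*\ge10\epsilon\Big(\frac38-\frac18\Big)=2.5\epsilon .
$$

The protocol fails with probability at most $1/3$. So (4) gives $2\beta^2\,\mathrm{IC}/(m\ln K)\ge1/2$, that is,

$$
\mathrm{IC}\ge\frac{mn\ln2}{1600\,b^2\epsilon^2}.
$$

Since $n\ge d/(2b)$, the theorem follows. ∎

### 5.3 Proof of Theorem 2

Let $\|\mathbf g_t\|\le1$ and $\mathbf w\in\mathcal W$. Then $\|\mathbf w_t-\mathbf g_t/\sqrt\tau-\mathbf w\|\le3$, so rounding adds at most $7/\tau$ to the square of this distance. Thus

$$
\|\mathbf w_{t+1}-\mathbf w\|^2\le\|\mathbf w_t-\mathbf w\|^2-\frac2{\sqrt\tau}\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle+\frac8\tau .
$$

Summing over $t$ gives

$$
\sum_{t\le\tau}\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle\le6\sqrt\tau. \tag{6}
$$

In Stage 1, apply (6) at a minimizer of $R_i$. By convexity and Azuma's inequality, the average of $R_i(\mathbf w_t)$ is within $O(\sqrt{\log(m/\delta)/\tau})$ of $R_i^*$. A second application of Azuma's inequality compares this average with $\widehat R_i$. Therefore, with probability at least $1-\delta/2$,

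$$
\max_i|\widehat R_i-R_i^*|=O\big(\sqrt{\log(m/\delta)/\tau}\big). \tag{7}
$$

In Stage 2, let $\mathbf w_*$ solve (1), and put $e=\sqrt{\tau'\log(m/\delta)}$. With probability at least $1-\delta/2$,

$$
\begin{aligned}
\max_i\sum_t\big[R_i(\mathbf w_t)-\widehat R_i\big]&\le\sum_{t,i}q_{t,i}\big[R_i(\mathbf w_t)-\widehat R_i\big]+O(e)\\
&\le\sum_{t,i}q_{t,i}\big[R_i(\mathbf w_*)-\widehat R_i\big]+O(e).
\end{aligned}
$$

The first step uses the $O(\sqrt{\tau'\ln m})$ regret of exponential weights (Cesa-Bianchi and Lugosi, 2006) and Azuma's inequality. The second uses (6), convexity and Azuma's inequality.

Now divide by $\tau'$, and apply Jensen's inequality, (7) and $\tau\ge kT/(8m)$. Rounding the losses and the average adds $O(1/T)$ to the error.

The state consists of $O(kd+m)$ numbers of $O(\log(dT))$ bits each. ∎

### 5.4 Proof of Theorem 4

We design a risk whose minimum value reveals whether $\theta_i$ is planted. One further distribution then makes this value readable from any solution of (1).

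Set $b=2$, $m'=m-1$ and $\beta=C_1\tilde\epsilon$, where the absolute constant $C_1\ge1$ is fixed below. Define

$$
n=\Big\lfloor\min\Big\{\frac{d-1}3,\frac1{9\beta^2}\Big\}\Big\rfloor,\qquad\omega=16\sqrt\Lambda,\qquad r=\Big\lfloor\frac n{128\omega^2}\Big\rfloor,
$$

$$
\gamma=\frac r{128n\omega^2\Lambda},\qquad\Gamma=\frac{\gamma r}{8\omega^2}.
$$

Whenever $r\ge1$, we have $\Gamma\ge c_0n\Lambda^{-5}$ for an absolute constant $c_0>0$. We choose $C_1>576/c_0$, so that

$$
\frac{\beta\Gamma}{8n}>72\epsilon. \tag{8}
$$

We then choose $C$ so that $n/\Lambda^{11}$ exceeds a large absolute constant. In particular $r\ge1$ and $\beta\le1/2$. Since $n\le\epsilon^{-2}$, we also have $\Lambda\ge\ln(mn)\ge4$.

**Lemma 2.** *There are an orthonormal basis $\mathbf h_1,\dots,\mathbf h_n$ of $\mathbb R^n$ and an $(e^{n/4096},2/n)$-hidden distribution $\nu$ on $\{\pm1\}^{2n}$ with the following properties. Write $\mathbf p=\theta^{(1)}\odot\theta^{(2)}$ and $\varphi_j=\omega\langle\mathbf h_j,\mathbf p\rangle$. Each statement below holds with probability at least $1-10e^{-\Lambda}$.*

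*(a) For uniform $\theta$,*
$$\max_{j\le n}|\langle\mathbf h_j,\mathbf p\rangle|\le8\Lambda,\qquad\Big\|\sum_{j\le r}\sin(\varphi_j)\mathbf h_j\Big\|_\infty\le8\Lambda,\qquad\sum_{j\le r}\cos\varphi_j\le\frac r4 .$$

*(b) For $\theta\sim\nu$,*
$$\max_{j\le n}|\langle\mathbf h_j,\mathbf p\rangle|\le8\Lambda,\qquad\sum_{j\le r}\cos\varphi_j\ge\frac{3r}8 .$$

#### 5.4.1 A Convex Program That Evaluates the Cosines

On $[-8\Lambda,8\Lambda]$, let

$$
\phi_j(t)=\frac{t^2}2-\mathbf 1_{j\le r}\frac{\cos(\omega t)}{\omega^2},
$$

and extend $\phi_j$ along its tangents at the endpoints. It is even, convex and $9\Lambda$-Lipschitz. Define $G(\mathbf a)=\sum_{j\le n}\phi_j(\langle\mathbf h_j,\mathbf a\rangle)$.

For $\mathbf v=(\mathbf v^{(1)},\mathbf v^{(2)},\mathbf v^{(3)})\in\mathbb R^{3n}$, $l\in[n]$ and $\sigma\in\{\pm1\}^2$, put

$$
\lambda_{l,\sigma}=\tfrac14\big(1+\sigma_1v_l^{(1)}+\sigma_2v_l^{(2)}+\sigma_1\sigma_2v_l^{(3)}\big).
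$$

These are the barycentric coordinates of $(v_l^{(1)},v_l^{(2)},v_l^{(3)})$ with respect to the four vertices $(\sigma_1,\sigma_2,\sigma_1\sigma_2)$. Write $\mathbf v'=(\mathbf v^{(1)},\mathbf v^{(2)})$, and define

$$
\Psi(\mathbf v)=3\sum_l\Big(\sum_\sigma|\lambda_{l,\sigma}|-1\Big)+\gamma G(\mathbf v^{(3)}),
$$

$$
V(\mu)=\min_{\|\mathbf v\|\le2\sqrt n}\big\{\Psi(\mathbf v)-\langle\mu,\mathbf v'\rangle\big\}.
$$

Note that $\Psi$ is minimized at $0$.

We now bound $V(\mu)$ for $\mu=\theta\odot\mathbf u$. In both cases of Lemma 2, orthonormality gives

$$
G(\mathbf p)=\frac n2-\frac1{\omega^2}\sum_{j\le r}\cos\varphi_j. \tag{9}
$$

The point $\mathbf v=(\theta^{(1)},\theta^{(2)},\mathbf p)$ is feasible, so

$$
V(\mu)\le-\|\mathbf u\|_1+\gamma G(\mathbf p). \tag{10}
$$

For a lower bound, assume the inequalities in (a). Then

$$
\mathbf g:=\nabla G(\mathbf p)=\mathbf p+\frac1\omega\sum_{j\le r}\sin(\varphi_j)\mathbf h_j
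$$

satisfies $\|\mathbf g\|_\infty\le1+\sqrt\Lambda/2\le\sqrt\Lambda$. Bound $G$ from below by its tangent at $\mathbf p$. Apart from the constant $\gamma G(\mathbf p)$, the objective then separates over $l$. Its $l$-th term is

$$
\sum_\sigma\lambda_{l,\sigma}c_{l,\sigma}+6\sum_\sigma(-\lambda_{l,\sigma})_+,
$$

where

$$
c_{l,\sigma}=-\mu_l^{(1)}\sigma_1-\mu_l^{(2)}\sigma_2+\gamma g_l(\sigma_1\sigma_2-p_l).
$$

The four numbers $c_{l,\sigma}$ differ by at most $4+2\gamma\sqrt\Lambda\le6$, and $\sum_\sigma\lambda_{l,\sigma}=1$. Hence the $l$-th term is at least $\min_\sigma c_{l,\sigma}$.

At $\sigma=(\theta_l^{(1)},\theta_l^{(2)})$ we have $c_{l,\sigma}=-u_l^{(1)}-u_l^{(2)}$. Changing $\sigma$ adds at least $2\kappa_l-2\gamma\sqrt\Lambda$, where $\kappa_l=\min\{u_l^{(1)},u_l^{(2)}\}$. Therefore

$$
V(\mu)\ge-\|\mathbf u\|_1+\gamma G(\mathbf p)-2\sum_l(\gamma\sqrt\Lambda-\kappa_l)_+. \tag{11}
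$$

Since $\Pr[\kappa_l\le x]\le2x$, the quantity $2\sum_l(\gamma\sqrt\Lambda-\kappa_l)_+$ has mean at most $2n\gamma^2\Lambda=\Gamma/8$. By Hoeffding's inequality, this quantity is at most $\Gamma/4$, and $|\|\mathbf u\|_1-n|\le\Gamma/8$, except with probability $3e^{-\Gamma^2/(128n)}\le3e^{-\Lambda}$.

Let $V_0=-n+\gamma n/2-2\Gamma$. By (9)–(11), each of the following holds with probability at least $1-13/(mn)$:

$$
V(\mu)\ge V_0-\tfrac38\Gamma\ \text{ for uniform }\theta,\qquad V(\mu)\le V_0-\tfrac78\Gamma\ \text{ for }\theta\sim\nu. \tag{12}
$$

#### 5.4.2 Realizing the Program by Regression Data

Suppose $f(\mathbf w)=\sum_jf_j(\langle\mathbf a_j,\mathbf w\rangle)$, where the $\mathbf a_j$ are unit vectors, each $f_j$ is convex and $L_j$-Lipschitz, and the *weight* $\sum_jL_j$ is at most $1$. Then some law of $(\mathbf x,y)$ *represents* $f$, in the sense that

$$
\mathrm E|\langle\mathbf x,\mathbf w\rangle-y|=f(\mathbf w)+\text{const}\quad\text{on }\mathbb B^d .
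$$

Indeed, with probability $L_j$, take $\mathbf x=\mathbf a_j$ and draw $y\in[-1,1]$ with distribution function $(1+f_j'/L_j)/2$ on $[-1,1)$, where $f_j'$ is the right derivative. With the remaining probability, take $(\mathbf x,y)=(0,0)$. The claim follows because $t\mapsto\mathrm E|t-y|$ has right derivative $2\Pr[y\le t]-1$.

Write $\mathbf w=(w_0,\mathbf v/(2\sqrt n))$, ignoring any further coordinates, and define

$$
\psi(\mathbf w)=\frac\beta{4n}\Psi(\mathbf v),\qquad\rho(\mathbf w)=\frac\beta{4n}\|\mathbf v'\|_1 .
$$

As a function of $\mathbf v$, $\Psi$ has weight at most $3\sqrt3\,n+9\Lambda\gamma n\le6n$. So $\psi$ has weight at most $3\beta\sqrt n\le1$. Similarly, $2\rho$ has weight $2\beta\sqrt n\le1$. We use the following distributions.

- For $i<m$, $\mathcal P_i$ is the equal mixture of three laws: that of $(\mathbf z,1)$, with $\mathbf z$ from the basic source with parameter $\mu_i$; a law representing $\psi$; and the point mass at $(\mathbf e_0,0)$. This is a block source.
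- $\mathcal P_m$ is the equal mixture of the point mass at $(\mathbf e_0,1)$, a law representing $2\rho$, and the point mass at $(0,0)$.

Since $|\langle\mathbf z,\mathbf w\rangle-1|=1-\langle\mathbf z,\mathbf w\rangle$, (3) gives

$$
\begin{aligned}
6[R_i(\mathbf w)-R_i^*]&=|w_0|+\frac\beta{4n}\big[\Psi(\mathbf v)-\langle\mu_i,\mathbf v'\rangle-V(\mu_i)\big]\qquad(i<m),\\
6[R_m(\mathbf w)-R_m^*]&=1-w_0+2\rho(\mathbf w).
\end{aligned}
$$

#### 5.4.3 Reading the Minimal Risk from a Solution

Let

$$
\Delta=\frac\beta{4n}\max_{i<m}\big[\Psi(0)-V(\mu_i)\big].
$$

Because $\Psi\ge\Psi(0)$, we have $0\le\Delta\le\beta\le1$, and

$$
6\,\mathrm{MER}(\mathbf w)\ge\max\{\Delta+w_0-\rho(\mathbf w),\ 1-w_0+2\rho(\mathbf w)\}.
$$

At $\mathbf v=0$ and $w_0=(1-\Delta)/2$, we have $6\,\mathrm{MER}=(1+\Delta)/2$.

Suppose that $\hat{\mathbf w}$ has error at most $\epsilon$, and put $x=\hat w_0-(1-\Delta)/2$. Then

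$$
x-\rho(\hat{\mathbf w})\le6\epsilon,\qquad-x+2\rho(\hat{\mathbf w})\le6\epsilon .
$$

These inequalities imply $-6\epsilon\le x\le18\epsilon$. Thus $\widehat\Delta=1-2\hat w_0$ is within $36\epsilon$ of $\Delta$.

Let $\Delta_0=\frac\beta{4n}[\Psi(0)-V_0+\frac58\Gamma]$. By (8), (12) and the union bound, each of the following holds with probability at least $1-13/n$:

- under $\mathbb P_0$, we have $\Delta<\Delta_0-36\epsilon$;
- under any $\mathbb P_i$ with $1\le i<m$, we have $\Delta>\Delta_0+36\epsilon$.

Hence $\mathcal A=\{\widehat\Delta<\Delta_0\}$ satisfies $\mathbb P_0(\mathcal A)\ge2/3-13/n$ and $\mathbb P_i(\mathcal A)\le1/3+13/n$. Lemma 1 with $\mathcal B=\emptyset$ now gives

$$
\frac{2\beta^2\,\mathrm{IC}}{(m-1)n/4096}\ge\frac13-\frac{28}n\ge\frac14 .
$$

Substituting the values of $n$ and $\beta$ completes the proof. ∎

### 5.5 Proof of Theorem 5

Fix a distribution $\mathcal P_i$. By the minimax theorem,

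$$
2R_i^*=\sup_a\big\{\mathrm E[ay]-\|\mathrm E[a\mathbf x]\|\big\},
$$

where $a$ ranges over measurable functions of $(\mathbf x,y)$ with values in $[-1,1]$. The same formula holds on $\mathbb B^s$ with $A\mathbf x$ in place of $\mathbf x$. So sketching changes $2R_i^*$ by at most $\sup_{\mathbf v\in U}|\|A\mathbf v\|-\|\mathbf v\||$, where $U$ is the set of all vectors $\mathrm E[a\mathbf x]$.

Let $\mathbf g$ be a standard Gaussian vector. The matrix deviation inequality (Liaw et al., 2017) states that, for bounded $U$ and with probability at least $1-2e^{-t^2}$, this supremum is

$$
O\Big(s^{-1/2}\big[\mathrm E\sup_{\mathbf v\in U}|\langle\mathbf g,\mathbf v\rangle|+t\sup_{\mathbf v\in U}\|\mathbf v\|\big]\Big).
$$

Here $U\subseteq\mathbb B^d$, and $\mathrm E\sup_U|\langle\mathbf g,\mathbf v\rangle|=\mathrm E|\langle\mathbf g,\mathbf x\rangle|\le1$.

Projecting $A\mathbf x$ onto $\mathbb B^s$ changes every risk by at most $\mathrm E_{\mathbf x}(\|A\mathbf x\|-1)_+$. This quantity has mean at most $s^{-1/2}$, and is $1$-Lipschitz in $A$ for the Frobenius norm. By Gaussian concentration, it is $O((1+t)/\sqrt s)$ with probability at least $1-e^{-t^2}$.

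Take $t^2=\ln(6m/\delta)$ and a union bound over $i$. Then (7) holds with an additional term $O(\sqrt{\log(m/\delta)/s})$. The rest of the proof of Theorem 2 applies with $\delta/2$ in place of $\delta$. ∎

### 5.6 Proof of Corollaries 3 and 6

For the upper bounds, take the largest $k\le m$ that fits in memory. For LAD, let $s$ be a large constant multiple of $\epsilon^{-2}\ln m$. Use Theorem 5 if $s<d$, and Theorem 2 otherwise.

Even unlimited memory requires $\Omega(\epsilon^{-2})$ rounds. In (2), let $\mathcal P_1$ have $y=1$ and $\mathbf x\in\{\pm\mathbf e_1\}$ with mean $\pm4\epsilon\,\mathbf e_1$. Let the other distributions have $\mathbf x=0$. Any solution with error $\epsilon$ identifies the sign of this bias, which takes $\Omega(\epsilon^{-2})$ samples.

The memory-dependent terms follow from Theorems 1 and 4, together with $\mathrm{IC}\le ST$. If the dimension condition of the relevant theorem fails, then $d$, respectively $\min\{d,\epsilon^{-2}\}$, is polylogarithmic. Since $S\ge m$, the bound $\Omega(\epsilon^{-2})$ then suffices. ∎

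## 6 Conclusion and Future Work

For Euclidean MERO with one sample per distribution per round, we have determined the tradeoff between memory and rounds up to logarithmic factors, once the memory holds $O(d+m)$ numbers. The reference models of Zhang et al. (2024) cannot be shared or compressed in the worst case. For LAD regression, each can be compressed to about $\min\{d,\epsilon^{-2}\}$ numbers and no further.

Several cases are not covered by our results. These include the logistic and squared losses on a ball, distributions with an exactly common minimizer, and matching upper bounds for $S\ll m$. We have also made no attempt to optimize the logarithmic factors in Theorem 4.

## References

- A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. COLT, 2022.
- N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. JCSS, 1999.
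- A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.
- E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- L. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- L. Barnes and A. Özgür. Fisher information and mutual information constraints. ISIT, 2021.
- W. Beckner. Inequalities in Fourier analysis. Annals of Mathematics, 1975.
- M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
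- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Computing, 2012.
- X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. FOCS, 2022.
- Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
- S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- L. Gross. Logarithmic Sobolev inequalities. American J. Mathematics, 1975.
- N. Haghtalab, M. Jordan and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.
- R. Hanashiro, A. Shetty and P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.
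- C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, 2017.
- A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optimization, 2009.
- A. Rao and A. Yehudayoff. Anti-concentration and the exact Gap-Hamming problem. arXiv:2201.01374, 2022.
- S. Sagawa, P. W. Koh, T. Hashimoto and P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS, 2014.
- V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
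- L. Zhang, H. Bai, W.-W. Tu, P. Yang and Y. Hu. Efficient stochastic approximation of minimax excess risk optimization. ICML, 2024. arXiv:2306.00026.
- L. Zhang, P. Zhao, Z.-H. Zhuang, T. Yang and Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization. NeurIPS, 2023.

## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 1

Let $Y$ consist of the seed and all selectors, and write $\mu=(\mu_1,\dots,\mu_{m'})$. Grouping the steps of the protocol by the round that they read gives

$$
\Pr[\Pi=\pi\mid Z_1,\dots,Z_T,\text{seed}]=\prod_tg_{t,\pi}(Z_t), \tag{13}
$$

for nonnegative functions $g_{t,\pi}$ that may depend on the seed.

Let $L_\mu(\pi)=\Pr[\Pi=\pi\mid\mu,Y]$, which is a polynomial in $\mu$. Since $\beta<1$, it is either positive on the whole cube or identically zero. We ignore transcripts of the second kind.

**Fisher information.** Fix $\mu$ and $Y$. Let $\mathbf s_t$ be the gradient in $\mu$ of the log-likelihood of the signs in round $t$. Then

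$$
\nabla\ln L_\mu(\Pi)=\sum_t\mathrm E[\mathbf s_t\mid\Pi].
$$

By (13), the rounds remain independent given $\Pi$. So for $t\ne t'$,

$$
\mathrm E\big\langle\mathrm E[\mathbf s_t\mid\Pi],\mathrm E[\mathbf s_{t'}\mid\Pi]\big\rangle=\mathrm E\langle\mathbf s_t,\mathbf s_{t'}\rangle=0 .
$$

In each round, a coordinate $x$ of $\mu$ governs at most one sign $\xi$. The corresponding entry of $\mathbf s_t$ is $\beta(\xi-\mathrm E\xi)/(1-\beta^2x^2)$. Pinsker's inequality gives $\mathrm E(\mathrm E[\xi\mid\Pi]-\mathrm E\xi)^2\le2I(\xi;\Pi)$. Since $\beta\le1/2$ and the signs are independent,

$$
\sum_\pi\frac{\|\nabla L_\mu(\pi)\|^2}{L_\mu(\pi)}\le4\beta^2\sum_\xi I(\xi;\Pi)\le4\beta^2I(\text{all signs};\Pi). \tag{14}
$$

By the chain rule and data processing, the average of the right side over $Y$ is at most $4\beta^2\,\mathrm{IC}$.

**Mutual information.** The Gaussian log-Sobolev inequality (Gross, 1975) states that, for smooth positive $f$,

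$$
\mathrm E[f\ln f]-\mathrm Ef\,\ln\mathrm Ef\le\tfrac12\mathrm E\big[\|\nabla f\|^2/f\big].
$$

It also holds for the uniform measure on $[-1,1]^N$, which is a $1$-Lipschitz image of the standard Gaussian measure.

Under $\mathbb P_0$, each $\mu_i$ is uniform on this cube. Apply the inequality to $\mu_i\mapsto L_\mu(\pi)$, sum over $\pi$ and $i$, and use (14). This gives

$$
\sum_{i\le m'}I(\mu_i;\Pi\mid\mu_{-i},Y)\le2\beta^2\,\mathrm{IC}.
$$

Choose the index $i$ with the smallest term, and let $X=(\Pi,Y,\mu_{-i},\mathbf u_i)$. Since $\theta_i$ is independent of $(Y,\mu_{-i},\mathbf u_i)$, the chain rule gives

$$
I(\theta_i;X)\le2\beta^2\,\mathrm{IC}/m'. \tag{15}
$$

**Change of measure.** Given $Y$, each round involves at most one block of $\theta_i$. By (13), the posterior of $\theta_i$ given $X$ under $\mathbb P_0$ therefore has a product density $\prod_ja_j(\theta^{(j)})$ with respect to the uniform measure. The functions $a_j$ depend on $X$ and satisfy $\mathrm Ea_j=1$. Consequently,

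$$
I(\theta_i;X)=\mathrm E_0\sum_j\mathrm E[a_j\ln a_j],
$$

$$
\mathbb P_i(dX,d\theta)=\mathbb P_0(dX)\,\nu(d\theta)\prod_ja_j(\theta^{(j)}).
$$

Let $\bar a_j=\min\{a_j,K\}$. The function $x\ln x-x+1$ is nonnegative and convex, and has slope $\ln K$ at $K$. So it is at least $(x-K)_+\ln K$. It follows that

$$
\prod_j\mathrm E\bar a_j\ge1-\sum_j\mathrm E(a_j-K)_+\ge1-\frac{\sum_j\mathrm E[a_j\ln a_j]}{\ln K}.
$$

Finally, $\prod_j\bar a_j\le K^b$ and $\nu$ is hidden. Hence

$$
\begin{aligned}
\mathbb P_i(\mathcal A\setminus\mathcal B)&\ge\mathrm E_0\Big[\mathbf 1_{\mathcal A}\,\mathrm E_\nu\prod_j\bar a_j\Big]-K^b\zeta\\
&\ge\mathbb P_0(\mathcal A)-\frac{I(\theta_i;X)}{\ln K}-\eta-K^b\zeta .
\end{aligned}
$$

Together with (15), this proves the lemma. ∎

### A.2 Proof of Lemma 2

We use the following inequality of Beckner (1975). Let $1<q\le2$, and let the real numbers $\rho_l$ satisfy $|\rho_l|\le\sqrt{q-1}$. On a sign cube with the uniform measure, the linear operator

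$$
\prod_{l\in D}x_l\ \longmapsto\ \prod_{l\in D}(\mathrm i\rho_lx_l)
$$

is a contraction from $L^q$ to $L^{q/(q-1)}$. Beckner proves this for $\rho_l=\sqrt{q-1}$. The general case follows by composing with a real noise operator, which contracts $L^q$.

**The basis.** Let $\mathcal C=\{-2,\dots,2\}^r\setminus\{0\}$. We choose the basis so that, for every $\mathbf c\in\mathcal C$, at least $n/2$ coordinates of $\sum_{j\le r}c_j\mathbf h_j$ have magnitude between $\|\mathbf c\|/(4\sqrt n)$ and $4\|\mathbf c\|/\sqrt n$.

To see that this is possible, take a Haar-random basis. The vector is then distributed as $\|\mathbf c\|\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. We have $\Pr[1/2\le|g_l|\le2]>0.57$. Also, $\|\mathbf g\|/\sqrt n\in[1/2,2]$ except with probability $2e^{-n/10}$. By Hoeffding's inequality, a fixed $\mathbf c$ fails with probability at most $3e^{-n/128}$. Since $r\le2^{-15}n$, the union bound over at most $5^r$ vectors succeeds.

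**The phases are nearly uniform on large rectangles.** Let $K=e^{n/4096}$. Consider weights $W(\theta)$ of two kinds:

1. $W=a_1(\theta^{(1)})a_2(\theta^{(2)})$, where $0\le a_j\le K$ and $\mathrm Ea_j\le1$;
2. $W=\prod_l(1+s_lp_l)$, where $|s_l|\le1/2$.

We claim that, for uniform $\theta$, $\varphi=(\varphi_1,\dots,\varphi_r)$ and every $\mathbf c\in\mathcal C$,

$$
\big|\mathrm E[We^{\mathrm i\langle\mathbf c,\varphi\rangle}]\big|\le e^{-\omega^2\|\mathbf c\|^2/128}\le n^{-2\|\mathbf c\|^2}. \tag{16}
$$

Write $\langle\mathbf c,\varphi\rangle=\sum_lt_lp_l$, and let $\tau=4\omega\|\mathbf c\|/\sqrt n$. Then $\tau\le8\omega\sqrt{r/n}<\pi/4$. By the choice of basis, there is a set $D$ of at least $n/2$ coordinates on which $\tau/4\le|t_l|\le\tau$.

For the first kind of weight, fix the coordinates outside $D$ in both blocks, and use

$$
e^{\mathrm it_lp_l}=\cos t_l\,\big(1+\mathrm i\tan t_l\,\theta_l^{(1)}\theta_l^{(2)}\big).
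$$

Apply Hölder's and Beckner's inequalities with $q=1+\tan^2\tau$. They bound the modulus of the conditional expectation by $\prod_{l\in D}\cos t_l$ times the product of the conditional $L^q$ norms of $a_1$ and $a_2$.

Now average over the fixed coordinates, using the independence of the two blocks and Jensen's inequality. Since $\|a_j\|_q\le K^{1-1/q}\le K^{\tau^2}$, we obtain

$$
\big|\mathrm E[We^{\mathrm i\langle\mathbf c,\varphi\rangle}]\big|\le K^{2\tau^2}\prod_{l\in D}\cos t_l\le\exp\Big(\frac{\omega^2\|\mathbf c\|^2}{128}-\frac{\omega^2\|\mathbf c\|^2}{64}\Big).
$$

For the second kind, the $p_l$ are independent under the density $W$. Each $l\in D$ contributes a factor of modulus

$$
\big(1-(1-s_l^2)\sin^2t_l\big)^{1/2}\le e^{-t_l^2/4},
$$

and $\sum_{l\in D}t_l^2\ge\omega^2\|\mathbf c\|^2/32$. This proves (16).

The right sides of (16) sum over $\mathcal C$ to at most $(1+4n^{-2})^r-1\le1/n$. Let $f$ be a nonnegative trigonometric polynomial of degree at most two in each of $r$ variables, with constant coefficient $f_0$. All its coefficients have modulus at most $f_0$. Therefore

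$$
\big|\mathrm E[Wf(\varphi)]-f_0\,\mathrm EW\big|\le f_0/n. \tag{17}
$$

**The planted distribution.** Let $\nu$ have density proportional to the Riesz product

$$
F=\prod_{j\le r}(1+\cos\varphi_j).
$$

By (17), $|\mathrm EF-1|\le1/n$ and $\mathrm E[a_1a_2F]\ge\mathrm Ea_1\,\mathrm Ea_2-1/n$. Hence $\mathrm E_\nu[a_1a_2]\ge\mathrm Ea_1\,\mathrm Ea_2-2/n$, so $\nu$ is $(K,2/n)$-hidden.

**Tail bounds.** The function $e^{\pm\langle\mathbf h_j,\mathbf p\rangle/2}$ is a weight of the second kind multiplied by $\prod_l\cosh(h_{j,l}/2)\le e^{1/8}$. By (17), its mean is at most $2$ under both the uniform law and $\nu$. So, under either law, $\max_j|\langle\mathbf h_j,\mathbf p\rangle|>8\Lambda$ has probability at most $4ne^{-4\Lambda}$.

For the remaining bounds we combine (17), Markov's inequality, and $e^x\le e^{x^2}(1+x)$ for $|x|\le1/2$.

- Take $f=\prod_{j\le r}(1\pm\frac12h_{j,l}\sin\varphi_j)$, which has $f_0=1$. Since $\sum_jh_{j,l}^2\le1$, the uniform mean of $\exp(\pm\frac12\sum_{j\le r}h_{j,l}\sin\varphi_j)$ is at most $2$. So the second inequality in (a) fails with probability at most $4ne^{-4\Lambda}$.
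- Take $f=\prod_{j\le r}(1+\frac18\cos\varphi_j)$, which has $f_0=1$. The third inequality in (a) fails with probability at most $2e^{r/64-r/32}=2e^{-r/64}$.
- Take $f=F\prod_{j\le r}(1-\frac1{16}\cos\varphi_j)$, which has $f_0=(1-\frac1{32})^r$. The second inequality in (b) fails with probability at most $2e^{3r/128+r/256-r/32}=2e^{-r/256}$.

Since $n\le e^\Lambda$ and $r\ge256\Lambda$, the total failure probability in each case is at most $10e^{-\Lambda}$. ∎
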